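\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}

\title{Iterative Fitting of Three Marginals Can Miss\\ the Minimal Nonnegative $\mathcal L^p$-Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the iteration that seeks the nonnegative density of smallest $\mathcal L^p$-norm, $1<p<\infty$, by matching prescribed positive marginals one at a time. With two marginals it converges to the minimal density under any baseline measure. With three or more, and for every $p$ including $p=2$, there are smooth baselines under which it converges to a density with the correct marginals whose $\mathcal L^1$-distance from the minimal one is arbitrarily close to $2$. The norm of the iterates exceeds the minimum by at most the factor $p/(p-1)$, and for three or more marginals this factor is sharp even in the long run. Slowly growing bounds on the Lagrange multipliers restore convergence under any baseline.
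\end{abstract}

\section{Introduction}

This paper shows that the natural iteration for minimal $\mathcal L^p$-densities with prescribed marginals can converge to a wrong answer, and finds the exact size of the worst error. Let $P$ be a baseline probability on $[0,1]^n$, write $\E_i$ for the conditional expectation given the coordinate $\xi_i$, and let $g\in\mathcal L^p(P)$ be a density with strictly positive marginals $\E_ig$. Among the nonnegative densities with these marginals, exactly one, denoted by $h_*$, has the smallest $\mathcal L^p$-norm. Its formal first order conditions are the integral equations
\begin{equation}\label{eq:foc}
\E_i\Big[\Big(\sum_{j=1}^n\Phi_j(\xi_j)\Big)_+^{\frac1{p-1}}\Big]=\E_ig,\qquad 1\le i\le n.
\end{equation}
\emph{Iterative fitting} starts from $\Phi_1=\dots=\Phi_n=0$ and solves the $i$-th equation for $\Phi_i$, in cyclic order. Let $h_k=(\sum_j\Phi_j)_+^{1/(p-1)}$ be the density after $k$ steps.

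For $n=2$ we prove that $h_k\to h_*$, whatever $P$ is. For $n\ge3$ and any $1<p<\infty$, we construct a baseline with a smooth density under which $h_k$ converges in every $\mathcal L^s$, $s<\infty$, to a density $h_\infty$ that passes the obvious tests: it has the prescribed marginals and arises from a solution of \eqref{eq:foc}. Nevertheless, $h_\infty$ and $h_*$ are as close to mutually singular as one wishes. In a discrete version of the example, $h_\infty$ is the density of \emph{largest} norm with the given marginals. Moreover, for $n\geq 3$,
\begin{equation}\label{eq:sharp}
\sup_{P,g}\ \liminf_{k\to\infty}\frac{\|h_k\|_p}{\|h_*\|_p}
=\sup_{P,g}\ \sup_{k}\frac{\|h_k\|_p}{\|h_*\|_p}=\frac p{p-1}.
\end{equation}

The iteration is the $\mathcal L^p$-analogue of iterative proportional fitting, or Sinkhorn's algorithm \cite{csiszar,ruschendorf}, and for $p=2$ it is a standard method in quadratically regularised optimal transport \cite{blondel,lorenz}. Dual ascent schemes of this kind are known to find the optimum in finite dimensions \cite{tseng}. The closest result on general spaces is that of Di Marino and Gerolin \cite{dimarino}, for convex regularisers, a product baseline and a bounded cost. The related alternating algorithm in Banach spaces converges if the sum of the subspaces involved is closed; see \cite{pinkus,bargetz}. The failure found here differs from that in Hundal's example \cite{hundal}, where alternating projections converge weakly to the solution but not in norm. Our iterates do converge in norm, and their limit is not the solution.

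The starting point is the work of Guasoni, Mayerhofer and Zhao \cite{gmz}. For Lebesgue measure, and without a sign constraint, they identify the minimal density through the unique solution of a system of integral equations. Their application to options portfolios \cite{gm} calls for a general baseline, which describes the joint law of asset prices, while ruling out negative state prices calls for $h\ge0$ \cite{hj}. The results below show what happens when both features are present.

Section \ref{sec:fit} defines the iteration and proves convergence for two marginals, and also for baseline densities bounded above and away from zero. Section \ref{sec:wrong} contains the main results, Theorems \ref{th:main} and \ref{th:sharp}. Section \ref{sec:limits} gives a modification that converges under every baseline, and Section \ref{sec:prob} interprets the results in terms of option prices.

\section{Iterative Fitting}\label{sec:fit}

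Fix $1<p<\infty$ and set $q=p/(p-1)$ and $r=\max(p,2)$, so that $(p-1)(q-1)=1$. Norms and expectations refer to a Borel probability $P$ on $[0,1]^n$, and $\E_i$ is computed from a regular conditional distribution. Throughout,
\[
g\in\mathcal L^p,\qquad g\ge0,\qquad \E g=1,\qquad \E_ig>0\ \text{ a.s. for }1\le i\le n.
\]
The set
\[
\M=\{h\in\mathcal L^p\mid h\ge0,\ \E_ih=\E_ig\text{ for }1\le i\le n\}
\]
is closed and convex, and $h_*$ is its element of smallest norm.

Call $\Phi=\sum_i\Phi_i(\xi_i)$ \emph{admissible} if $\Phi_+\in\mathcal L^q$ and each $g\Phi_i$ is integrable. In this case $\E[h\Phi]=\E[g\Phi]$ for all $h\in\M$. Let $\mathcal B$ be the space of such sums with bounded summands, and define
\[
\D(\Phi)=\E\big[\tfrac1q\Phi_+^q-g\Phi\big],\qquad
d(s,t)=\frac{s^p}p+\frac{t^p}q-st^{p-1}\quad(s,t\ge0).
\]
Taylor's formula and H\"older's inequality give
\begin{equation}\label{eq:d}
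d(s,t)\ge c_p(s+t)^{p-2}(s-t)^2,\qquad \E\,d(h,h')\ge c\|h-h'\|_p^r,
\end{equation}
where $c>0$ depends only on $p$ and on a bound for $\|h\|_p+\|h'\|_p$. If $\Phi$ is admissible and $h=\Phi_+^{q-1}$, then
\begin{equation}\label{eq:gap}
\D(\Phi)+\tfrac1p\|h'\|_p^p=\E\big[d(h',h)+h'\Phi_-\big],\qquad h'\in\M.
\end{equation}
By convexity, any admissible $\Psi$ for which $h(\Phi-\Psi)$ is integrable satisfies
\begin{equation}\label{eq:convex}
\D(\Phi)\le\D(\Psi)+\E[(h-g)(\Phi-\Psi)].
\end{equation}

\begin{lemma}\label{lem:dual}
Let $\Phi^k$ be admissible, with $\limsup_k\D(\Phi^k)\le\D(\Psi)$ for all $\Psi\in\mathcal B$. Then $(\Phi^k)_+^{q-1}\to h_*$ in $\mathcal L^p$.
\end{lemma}
\begin{proof}
The functional $\D$ is convex and continuous on $\mathcal L^q$. Its conjugate at $z$ equals $\|g+z\|_p^p/p$ if $g+z\ge0$, and $+\infty$ otherwise. Fenchel duality for the subspace $\mathcal B$ gives $\inf_{\mathcal B}\D=-\|h_*\|_p^p/p$. Hence $\E\,d(h_*,(\Phi^k)_+^{q-1})\to0$ by \eqref{eq:gap}. In particular the sequence is bounded in $\mathcal L^p$, and \eqref{eq:d} applies.
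\end{proof}

Step $k\ge1$ of the iteration \emph{fits} the coordinate $i\equiv k\pmod n$. It changes only the $i$-th summand of $\Phi^{k-1}$, in such a way that
\[
h_k:=(\Phi^k)_+^{q-1}\quad\text{satisfies}\quad \E_ih_k=\E_ig.
\]
A \emph{cycle} consists of $n$ consecutive steps that fit $i=1,\dots,n$. Unless stated otherwise, $\Phi^0=0$.

\begin{lemma}\label{lem:iter}
From any admissible $\Phi^0$, the iteration is uniquely defined, its terms are admissible, $\D(\Phi^k)$ is nonincreasing, and $\|\E_ih_k-\E_ig\|_p\to0$ for every $i$. If $\Phi^0=0$, then for all $k$
\begin{equation}\label{eq:apriori}
\E[g\Phi^k_-]+\sum_{j=1}^k\E\,d(h_j,h_{j-1})\le\tfrac1p\|g\|_p^p,
\qquad \|h_k\|_p\le q\|h_*\|_p.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Phi$ be admissible. For almost every $\xi_i$, the function $t\mapsto\E_i(\Phi+t)_+^{q-1}$ is continuous, has limits $0$ and $\infty$, and increases strictly where it is positive. It therefore equals $\E_ig$ at exactly one point $\delta(\xi_i)$, which is measurable in $\xi_i$ and minimises
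\begin{equation}\label{eq:cond}
t\mapsto\E_i\big[\tfrac1q(\Phi+t)_+^q-g(\Phi+t)\big].
\end{equation}
The integrand is at least $\frac1{2q}(\Phi+t)_+^q+g(\Phi+t)_--Cg^p$. Comparison with $t=0$ shows that $(\Phi+\delta)_+\in\mathcal L^q$ and that $g(\Phi+\delta)$, hence $g\delta$, is integrable. Thus all terms are admissible.

Since $\E[(h_k-g)(\Phi^k-\Phi^{k-1})]=0$,
\begin{equation}\label{eq:descent}
\D(\Phi^{k-1})-\D(\Phi^k)\ge\E\big[\tfrac1qh_{k-1}^p+\tfrac1ph_k^p-h_k\Phi^{k-1}\big]\ge\E\,d(h_k,h_{k-1}).
\end{equation}
By \eqref{eq:gap} and \eqref{eq:d}, the $h_k$ are bounded in $\mathcal L^p$ and $\sum_k\|h_k-h_{k-1}\|_p^r<\infty$. Each marginal is exact once per cycle, so all marginal errors tend to zero.

If $\Phi^0=0$, the first bound in \eqref{eq:apriori} follows from \eqref{eq:descent} and from \eqref{eq:gap} with $h'=g$. For the second, $\D(\Phi^k)\le0$ gives $\|h_k\|_p^p/q\le\E[h_*\Phi^k]\le\|h_*\|_p\|h_k\|_p^{p-1}$.
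\end{proof}

\begin{theorem}\label{th:conv}
The iterates $h_k$ converge to $h_*$ in $\mathcal L^p$ in each of the following cases:
\begin{enumerate}
\item[(i)] $n=2$;
\item[(ii)] $P$ has a Lebesgue density $w$ that is bounded above and away from zero.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\Psi\in\mathcal B$. We verify the condition of Lemma \ref{lem:dual}.

(i) Let $|\Psi_1|,|\Psi_2|\le L$, and let $\Psi^k$ be the iteration started at $\Psi$. The map that sends one summand to the fitted value of the other reverses order, and adding a constant to its argument subtracts that constant from its value. Such a map does not increase uniform distances, as observed in \cite{ct}. Hence $|\Phi_i^k-\Psi_i^k|\le L$ for all $k$. By \eqref{eq:convex},
\[
\D(\Phi^k)\le\D(\Psi^k)+L\sum_{i=1}^2\|\E_ih_k-\E_ig\|_1\le\D(\Psi)+o(1).
\]

(ii) Let $d\xi_i^c$ denote integration over all coordinates but $\xi_i$, and put $\gamma_i=\int gw\,d\xi_i^c$. Replacing $g$ by $w^{-1}\prod_i\gamma_i\in\M$ changes neither $\D$ nor the iteration, so assume that $gP$ is a product measure. Write $\Phi^k=t_k+\sum_i\phi_i^k$ with $\int\phi_i^k\gamma_i\,d\xi_i=0$.

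By \eqref{eq:apriori}, $\E[g|\Phi^k|]$ is bounded, and hence so are $|t_k|$ and $\int|\phi_i^k|\gamma_i\,d\xi_i$. As $\gamma_i>0$,
\[
\zeta(L):=\sup_{i,k}\operatorname{Leb}\{|\phi_i^k|>L\}\longrightarrow0\qquad(L\to\infty).
\]
Integrate $(\Phi^k)_+^q$ over the set where $|\phi_j^k|\le L$ for all $j\ne i$, with $\zeta(L)\le1/2$. This shows that the positive parts $(\phi_i^k)_+$ are bounded in $\mathcal L^q$.

If step $k$ fits coordinate $i$, then with $R=\Phi^k-\phi_i^k$,
\[
\gamma_i(\phi_i^k)_-=(\phi_i^k)_-\int(\phi_i^k+R)_+^{q-1}w\,d\xi_i^c\le\|w\|_\infty\int R_+^q\,d\xi_i^c\le C.
\]
The other steps leave $\phi_i^k$ unchanged, so this bound holds for all $k$. The errors $e_i^k=\int(h_k-g)w\,d\xi_i^c$ tend to zero in $\mathcal L^p$ and satisfy $e_i^k\ge-\gamma_i$. Therefore
\[
\int e_i^k\phi_i^k\,d\xi_i\le\int e_i^k\max(\phi_i^k,-L)\,d\xi_i+C\zeta(L)=o(1)+C\zeta(L).
\]
Each $h_k\phi_i^k$ is integrable, because the positive parts and the sum are. Summing over $i$ and letting $L\to\infty$ gives $\limsup_k\E[(h_k-g)\Phi^k]\le0$. Since $\E[(h_k-g)\Psi]\to0$, the claim follows from \eqref{eq:convex}.
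\end{proof}

\section{Three or More Marginals}\label{sec:wrong}

It suffices to treat $n=3$. Further coordinates may be added as independent variables on which $g$ does not depend. They do not affect $h_*$, and fitting them changes nothing because $\E h_k=1$ for $k\ge1$.

The examples are built from countable tables. A \emph{table} consists of disjoint countable sets $V_1,V_2,V_3$ of \emph{nodes} and a set of \emph{cells} $\omega\in V_1\times V_2\times V_3$. Each cell has a \emph{weight} $w(\omega)>0$ and a \emph{mass} $Q(\omega)>0$, both summable. We identify nodes with points of $[0,1]$ and take $P=w$ and $g=Q/w$. Rescaling $P$ or $g$ multiplies $h_*$ and all $h_k$ by a common constant, so normalisation can be left to the end.

Write $\mu(v)=\sum_{\omega\ni v}Q(\omega)$ for the prescribed marginal at a node $v$, and $\varphi_k(v)$ for its multiplier after step $k$. Thus $\Phi^k(\omega)=\sum_{v\in\omega}\varphi_k(v)$. The \emph{load} of a cell is $\pi_k(\omega)=w(\omega)h_k(\omega)$. When a node is fitted, the loads of its cells add up to its marginal. Every step fits one node of each cell, whence
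\begin{equation}\label{eq:load}
\pi_k(\omega)\le\max_{v\in\omega}\mu(v).
\end{equation}
If $\|g\|_p^p=\sum_\omega Q^pw^{1-p}\le\Lambda$, then \eqref{eq:apriori} gives
\begin{equation}\label{eq:budget}
\sum_\omega Q\,\Phi^k_-\le\Lambda,\qquad
\sum_k\sum_\omega w\,d(h_k,h_{k-1})\le\Lambda,\qquad
\|h_k\|_p\le q\Lambda^{1/p}.
\end{equation}

\subsection{Heuristic Derivation}

An admissible solution $\Phi$ of \eqref{eq:foc} yields the minimal density because $\E[h\Phi]$ is the same for all $h\in\M$. Without integrability of the summands, the expectation of a sum of three variables may depend on more than their marginals, as Simons discovered \cite{simons}. The task is to make the iteration produce such a sum by itself.

Two devices achieve this. The first is a sequence of triples of nodes, whose multipliers have sums $s_0,s_1,\dots$. A slight imbalance of the marginals forces $s_l\le2s_{l-1}+O(1)$ after roughly $2^l$ cycles. A negative value is thus doubled and passed to a level with half the mass.

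The second device keeps $s_{l-1}$ from recovering in the meantime. Attach to a node $v$ a cell of small mass $\kappa$ and large weight $W$. Because of the positive part in \eqref{eq:foc}, this cell hardly resists a fall of $\varphi(v)$. However, it limits any rise to $(\mu(v)/W)^{p-1}$ per cycle. For relative entropy the corresponding limit would be $\log(\mu(v)/\kappa)$, regardless of $W$, so the construction does not apply to Sinkhorn's algorithm.

\subsection{Doubling Chains}

Fix $0<\eps\le1/4$, $\lambda\ge1$, an integer $J\ge0$ and numbers $\beta_l\ge\eps$. Put
\[
\alpha_l=\frac\eps{l+1},\qquad \kappa_l=2^{-l-2}(\alpha_l-\alpha_{l+1}).
\]
A \emph{chain} has nodes $a_l,b_l,c_l$ for $l\ge0$ and $a_l',b_l',c_l'$ for $l\ge1$. The letters $a,b,c$ refer to $V_1,V_2,V_3$, and $l$ is called the \emph{level}. At each level $l\ge1$ there are three $A$-cells and two $B$-cells:
\begin{align*}
A\text{-cells}&:\quad(a_l',b_{l-1},c_{l-1}),\ (a_{l-1},b_l',c_{l-1}),\ (a_{l-1},b_{l-1},c_l'),&Q&=2^{-l}(\eps+\alpha_l),\\
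B\text{-cells}&:\quad(a_l',b_l',c_l),\ (a_l,b_l,c_l'),&Q&=2^{-l}\beta_l.
\end{align*}
Their weights are $w=\lambda Q$. In addition, each unprimed node of level $l\ge J$ lies in a \emph{ratchet}. This is a cell of mass $\kappa_l$ and weight
\[
W_l=2^{-l}(l+2)^N,
\]
whose other two nodes are new. These two nodes are called \emph{private} and have level $l$. The exponent $N\ge0$ is chosen below.

Set $s_l^k=\varphi_k(a_l)+\varphi_k(b_l)+\varphi_k(c_l)$. The primed nodes cancel in the identity
\begin{equation}\label{eq:double}
\sum_{B\text{ of level }l}\Phi^k(B)-\sum_{A\text{ of level }l}\Phi^k(A)=s_l^k-2s_{l-1}^k.
\end{equation}
In sums over cells, $l$ always denotes the level of the cell.

\begin{lemma}\label{lem:chain}
Suppose that a table with $\|g\|_p^p\le\Lambda$ contains a chain, and that:
\begin{enumerate}
\item[(a)] $\mu(v)\le C_0(l+1)2^{-l}$ for each node $v$ of level $l$ in the chain;
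\item[(b)] if a node of level $l$ in the chain is private, or if $l>J$, then its cells outside the chain have total mass less than $\kappa_l$, and total load less than $\kappa_l$ at every step;
\item[(c)] $\Phi^k\le\rho$ on all $B$-cells and for all $k$, where $\rho\ge0$.
\end{enumerate}
Let $\eta>0$, and let $N$ be sufficiently large in terms of $p,\eps,\lambda,C_0,\Lambda,\eta$. If a cycle ends at step $\tau$, then for all $k\ge\tau$
\begin{equation}\label{eq:chain}
s_0^k\le2^{-J}s_J^\tau+2\rho+\eta+\sum_A2^{-l}\Phi_+^k(A)+\sum_B2^{-l}\Phi_-^k(B).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Ratchets.} Let $v$ be unprimed, of level $l\ge J$, with ratchet $R$. Just before $v$ is fitted, $\Phi(R)\ge0$. Indeed, either no step has been made yet, or the previous step fitted a private node of $R$, which left $R$ with a positive load by (b). Just after $v$ is fitted, $W_l\Phi(R)_+^{q-1}\le\mu(v)$. Hence $\varphi(v)$ rises in any one cycle by at most
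\begin{equation}\label{eq:leak}
\delta_l=\big(C_0(l+2)^{1-N}\big)^{p-1}.
\end{equation}

\emph{Quiet cycles.} For $l>J$, call a cycle \emph{$l$-quiet} if none of its steps changes the load of an $A$- or $B$-cell of level $l$ by more than $\kappa_l/5$. The weights of these cells lie between $\eps2^{-l}$ and $\lambda C_0(l+1)2^{-l}$. Their loads are at most $2C_0(l+1)2^{-l}$, by \eqref{eq:load}. Moreover, $\kappa_l\ge\eps2^{-l-2}(l+2)^{-2}$.

By the first inequality in \eqref{eq:d}, a cycle that is not $l$-quiet therefore contributes at least $2^{-l}(l+2)^{-N_0}$ to the double sum in \eqref{eq:budget}, where $N_0$ depends only on $p,\eps,\lambda,C_0$. So the number of such cycles is less than
\[
H_l=2^l(l+2)^{N_1},
\]
where the integer $N_1$ depends also on $\Lambda$, but not on $N$. Take $N$ so large that
\begin{equation}\label{eq:N}
3H_{l+1}\delta_l\le\eta\,2^l(l+2)^{-2}\qquad\text{for all }l\ge0.
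\end{equation}

\emph{Doubling.} We claim that at the end of an $l$-quiet cycle every $A$-cell of level $l$ has a positive load. Let $A$ be such a cell, let $v'$ be its primed node, and let $B$ be the $B$-cell through $v'$. Put $\nu=Q(A)+Q(B)=2^{-l}(\eps+\alpha_l+\beta_l)$.

The cell $B$ contains an unprimed node $v$ of level $l$. Within the chain, $v$ lies in $B$, in two $A$-cells of level $l+1$, and in a ratchet. Hence, by (b),
\[
\mu(v)\le2^{-l}(\beta_l+\eps+\alpha_{l+1})+2\kappa_l=\nu-2\kappa_l.
\]
Thus $\pi(B)\le\nu-2\kappa_l$ after the step that fits $v$, whereas $\pi(A)+\pi(B)\ge\nu-\kappa_l$ after the step that fits $v'$. The values of either load after the three steps of the cycle differ by at most $2\kappa_l/5$. Therefore $\pi(A)\ge\kappa_l/5$ at the end, as claimed.

At that time $\Phi>0$ on the three $A$-cells, so \eqref{eq:double} and (c) give
\begin{equation}\label{eq:step}
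s_l\le2s_{l-1}+2\rho.
\end{equation}

\emph{Induction.} Put $\tau_J=\tau$, and let $\tau_{l+1}$ be the end of the first $(l+1)$-quiet cycle after $\tau_l$. At most $H_{l+1}$ cycles separate $\tau_l$ from $\tau_{l+1}$. By \eqref{eq:leak} and \eqref{eq:N},
\[
2^{-l}s_l^k\le2^{-l}s_l^{\tau_l}+\eta(l+2)^{-2},\qquad\tau_l\le k\le\tau_{l+1}.
\]
By \eqref{eq:step}, $2^{-l-1}s_{l+1}\le2^{-l}s_l+2^{-l}\rho$ at step $\tau_{l+1}$. Adding up these errors, we find for each $k\ge\tau$ a level $L\ge J$ with
\[
2^{-L}s_L^k\le2^{-J}s_J^\tau+2\rho+\eta.
\]
Finally, multiply \eqref{eq:double} by $2^{-l}$ and sum over $1\le l\le L$. The right-hand side telescopes to $2^{-L}s_L^k-s_0^k$, and \eqref{eq:chain} follows.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{th:main}
Let $1<p<\infty$, $n\ge3$ and $\eta>0$. There exist a probability $P$ on $[0,1]^n$ with a $C^\infty$ density, and a bounded density $g>0$, such that:
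\begin{enumerate}
\item[(i)] $h_*=g$, and $g$ has the smallest norm even among signed functions with the same marginals;
\item[(ii)] $h_k$ converges in $\mathcal L^s$, for every $s<\infty$, to some $h_\infty\in\M$, and $h_\infty=(\sum_i\Psi_i(\xi_i))_+^{q-1}$ with real-valued measurable $\Psi_i$;
\item[(iii)] $\|h_\infty-h_*\|_1>2-\eta$.
\end{enumerate}
There is also a discrete $P$ with these properties for which $h_\infty$ is the element of largest norm in $\M$. Finally, there are $P$ and $g$, where $P$ has an almost everywhere positive $C^\infty$ density, such that $\liminf_k\|h_k-h_*\|_1>2-\eta$.
\end{theorem}
\begin{proof}
\emph{The table.} Let $\eps$ be small, and let $J$ be the least integer with $2^{-J}\le\eps$. Take a chain with $\lambda=1$ and $\beta_l=1-\eps+\eps l$. Add the cell $B_0=(a_0,b_0,c_0)$, with mass and weight $1-\eps$, and count it as a $B$-cell of level $0$. Put
\[
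m_l=2^{1-l}(1+\eps l),\qquad\rho=4^{p-1},\qquad
\sigma=3\sum_{l\ge1}2^{-l}(8l/\eps)^{p-1},\qquad Y=2^J(\sigma+2\rho+3).
\]
To start the doubling, add a node $u\in V_1$ and two cells, both of weight $m_JY^{1-q}$. The first is $F=(u,b_J,c_J)$, of mass $\kappa_J$. The second, $G$, consists of $u$ and two new nodes, and has mass $2\cdot3^{q-1}m_J$. Assign level $J$ to the three added nodes.

On the ratchets $g\le1$. Hence $g$ is bounded, and there is $\Lambda$, independent of $N$, with $\|g\|_p^p+1\le\Lambda$. Every node of level $l$ in the chain has $\mu(v)\le m_l-\kappa_l$. By \eqref{eq:load},
\begin{equation}\label{eq:bounds}
h_k\le4\ \text{ on $B$-cells},\qquad h_k\le8l/\eps\ \text{ on $A$-cells of level }l.
\end{equation}
So Lemma \ref{lem:chain} applies with $C_0=2$. Fix $N$ for which it holds with $1$ in place of $\eta$.

\emph{The feasible densities.} Consider a signed measure on the cells with zero marginals. It vanishes on the ratchets and on $G$, because each of these has a node that lies in no other cell. It then vanishes on $F$, by the condition at $u$. If its value on $B_0$ is $-x$, the conditions at $a_0,b_0,c_0$ force the value $x/2$ on each $A$-cell of level $1$. The conditions at the primed nodes force $-x/2$ on both $B$-cells of level $1$, and so on.

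The signed measures with marginals $\mu$ thus form a line $(Q_\theta)_{\theta\in\mathbb R}$, where
\[
Q_\theta(A)=2^{-l}(\theta+\alpha_l),\qquad Q_\theta(B)=2^{-l}(1-\theta+\eps l),
\]
and $Q_\theta=Q$ on all other cells. Note that $Q=Q_\eps$, and that $Q_\theta\ge0$ exactly when $0\le\theta\le1$.

The total mass of the $A$- and $B$-cells does not depend on $\theta$, and $Q_\eps/w=1$ on them. Jensen's inequality therefore proves (i). The contribution of these cells to the convex function $\theta\mapsto\|Q_\theta/w\|_p^p$ is bounded uniformly in $\eps$ at $\theta=0$, and is at least $3(2\eps)^{1-p}$ at $\theta=1$. For small $\eps$, then, $Q_1/w$ has the largest norm in $\M$.

\emph{The first cycle.} After step $1$, the cells $F$ and $G$ have total load at least $Q(G)$, so that $\varphi_1(u)\ge3Y$. Also $\varphi_1(a_J)\le\rho\le Y$, by \eqref{eq:bounds}. Steps $2$ and $3$ leave these two multipliers unchanged. Step $3$ fits $c_J$, so $\pi_3(F)\le m_J$, that is, $\Phi^3(F)\le Y$. Hence $\varphi_3(b_J)+\varphi_3(c_J)\le-2Y$ and $s_J^3\le-Y$.

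\emph{The limit.} Apply \eqref{eq:chain} with $\tau=3$. The sum over the $A$-cells is at most $\sigma$, and $s_0^k=\Phi^k(B_0)$. With $B_0$ included in the sum, it follows that
\[
\sum_B2^{-l}\Phi_-^k(B)\ge2\qquad\text{for all }k\ge3.
\]
Since $Q(B)\ge\eps l2^{-l}$, the levels $l>\Lambda/\eps$ contribute at most $1$, by \eqref{eq:budget}. Consequently,
\begin{equation}\label{eq:key}
\text{at each step $k\ge3$, some $B$-cell of level at most $\Lambda/\eps$ has zero load.}
\end{equation}
By Lemma \ref{lem:iter}, every pointwise cluster point of $\pi_k$ equals $Q_\theta$ for some $\theta\in[0,1]$. By \eqref{eq:key} it vanishes on a $B$-cell, which is possible only for $\theta=1$. Hence $h_k\to h_\infty:=Q_1/w$ pointwise. Convergence holds in every $\mathcal L^s$, $s<\infty$, because \eqref{eq:bounds} provides a dominating function on the $A$- and $B$-cells, and \eqref{eq:load} bounds $h_k$ uniformly on the others.

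List the cells as $B_0$, then the $A$- and $B$-cells level by level, then $F$, $G$ and the ratchets. Each cell contains a node that occurs in no earlier one. The values of the $\Psi_i$ can thus be chosen successively so that their sum is $h_\infty^{p-1}$, which completes (ii).

Since $m_J\le4\eps$, the total mass of $Q$ is $3+O(\eps)$. Also $\sum_\omega|Q_1-Q_\eps|=6(1-\eps)$. After normalisation, (iii) holds for small $\eps$.

\emph{Positive weights.} Now give every unused triple of nodes the weight and mass $tw'(\omega)$, where $0<t\le1$. Choose $w'>0$ with total at most $1$, and so small that its sum $w'(v)$ over the triples through a node $v$ of level $l$ satisfies
\[
w'(v)+q\Lambda^{1/p}w'(v)^{1/q}<\kappa_l.
\]
By \eqref{eq:budget} and H\"older's inequality, the new cells through $v$ have total mass and total load less than $\kappa_l$. Hence the hypotheses of Lemma \ref{lem:chain}, the bounds \eqref{eq:bounds} and the estimate for the first cycle remain valid. So \eqref{eq:key} holds for every $t$.

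Let $t\to0$, and let $k\to\infty$ fast enough for the marginal errors to vanish. The total load of the new cells tends to zero. On the old cells, every cluster point of the loads is again some $Q_\theta\ge0$ that vanishes on a $B$-cell. Dominated convergence gives
\[
\lim_{t\to0}\ \limsup_{k\to\infty}\sum_\omega|\pi_k-Q_1|=0.
\]
Likewise, $\sum_\omega|wh_*-Q_\eps|\to0$ as $t\to0$. Indeed, by Fatou's lemma each cluster point of $wh_*$ is some $Q_\theta$ whose density has norm at most that of $Q_\eps/w$. A small $t$ therefore yields the last assertion for a table.

\emph{Smooth densities.} Replace each node $v$ of level $l$ by an open interval $I_v$ of length proportional to $(l+1)^{-2}$. Arrange the intervals of each $V_i$ so that they are disjoint and fill $[0,1]$ up to a null set. Let $\chi_v$ be a rescaled copy of a fixed $C^\infty$ probability density, positive precisely on $I_v$. Give $P$ the density
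\[
\sum_{\omega=(v_1,v_2,v_3)}w(\omega)\,\chi_{v_1}(\xi_1)\chi_{v_2}(\xi_2)\chi_{v_3}(\xi_3),
\]
and let $g$ equal $g(\omega)$ on the box of $\omega$. The original weights decay exponentially in the level, and $w'$ may be taken as small as needed. Hence the series and all its derivatives converge uniformly.

The iterates are constant on boxes and agree with those of the table. So does the minimal density, with or without the sign constraint, since averaging over boxes preserves the prescribed marginals and does not increase the norm.
\end{proof}

\subsection{The Sharp Bound}

\begin{theorem}\label{th:sharp}
Let $1<p<\infty$. For all $n$, $P$, $g$ and $k$,
\[
\|h_k\|_p\le\frac p{p-1}\|h_*\|_p.
\]
If $n\ge3$ and $c<p/(p-1)$, there exist $P$ and $g$ such that $\|h_k\|_p\ge c\|h_*\|_p$ for all sufficiently large $k$.
\end{theorem}

The proof drives the density on one cell $X$ from $0$ to nearly $q$ in many small stages, although $g(X)=1$. A negative value of $\Phi$ builds up on a second cell $Z$ during the early stages, and it pays for the later ones. Chains then prevent any return.

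\begin{proof}
The inequality is contained in \eqref{eq:apriori}. For its sharpness, fix an integer $m\ge2$ with $q(1-1/m)>c$, and let $m'=\lceil qm\rceil$. Below, $o(1)$ refers to $\eps\to0$ with $m$ fixed, and is uniform in $k$.

\emph{The table.} Start with a cell $O=(o_1,o_2,o_3)$ and nodes $y_1,\dots,y_{m'}\in V_3$. Put $y_{m'+1}=o_3$ and
\[
t_j=\varphi(o_3)-\varphi(y_j),\qquad1\le j\le m'.
\]
A \emph{path} is a sequence of cells $C_1,\dots,C_{2L+1}$, where $C_i$ contains nodes $z_{i-1}$ and $z_i$ and one node of $V_3$. Here $z_0=o_1$ and $z_{2L+1}=o_2$, while the other $z_i$ are new and alternate between $V_2$ and $V_1$. The third node of $C_1$ is $o_3$. The third nodes of each pair $C_{2i},C_{2i+1}$ are either $y_j,o_3$ or $o_3,y_j$, for some $j$. The alternating sum $\sum_i(-1)^{i-1}\Phi(C_i)$ equals $\Phi(O)$ plus one term for each pair, namely $t_j$ in the first case and $-t_j$ in the second.

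Add two paths, with first cells $X$ and $Z$. In the first, each $t_j$ occurs once, with a plus sign. In the second, $t_j$ occurs $|m-j|$ times, so that the terms add up to $-\sum_j(m-j)t_j$. Let $Q(X)=w(X)=1$ and $Q(Z)=1/m$. Give $O$ and all other path cells the mass $1/\eps$. Except on $X$, set $w=\lambda Q$.

For each $j\le m'$, attach a chain with $J=0$, $\beta_l=1/\eps$ and $(a_0,b_0,c_0)=(o_1,o_2,y_j)$, all of its other nodes being new. Finally, for each $j\le m'+1$, add a \emph{damper}: a cell of mass $D$ and weight $U_j$, made of $y_j$ and two new nodes.

The parameters are chosen in the order $\lambda$, $D$, $U_1\le\dots\le U_{m'+1}$, $N$. We take $\lambda$ large enough in terms of $\eps$, and $U_1$ large enough in terms of $D$, for $\|g\|_p=1+o(1)$ to hold. Then \eqref{eq:budget} applies with $\Lambda=2$.

In \eqref{eq:budget}, large masses control negative parts of $\Phi$, and large weights control positive parts. Hence $|\Phi^k|=o(1)$ on $O$ and on all path cells other than $X$ and $Z$. At every step, therefore,
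\begin{equation}\label{eq:XZ}
\Phi(X)=\sum_jt_j+o(1),\qquad\Phi(Z)=-\sum_j(m-j)t_j+o(1).
\end{equation}
For the same reason, each chain satisfies
\begin{equation}\label{eq:small}
\sum_B2^{-l}\Phi^k_-(B)\le2\eps,\qquad
\sum_A2^{-l}\Phi^k_+(A)\le C(\lambda\eps)^{-1/q}=o(1).
\end{equation}
By \eqref{eq:load}, hypothesis (c) of Lemma \ref{lem:chain} holds with $\rho=(2/\lambda)^{p-1}=o(1)$.

\emph{Time scales.} Apart from its damper and its ratchet, $y_j$ lies in finitely many cells, whose weights are now fixed. Their loads are bounded by $w(\omega)^{1/q}\|h_k\|_p\le 2q\,w(\omega)^{1/q}$. Choose $D$ larger, for every $j$, than the sum of these bounds plus $\kappa_0$.

Just before $y_j$ is fitted, its damper has load $D$ and its ratchet, if it has one, has load $\kappa_0$. If $\varphi(y_j)$ rises, the damper stays loaded. If it falls, the other cells carry less than $D\le\mu(y_j)$, so again the damper stays loaded. In both cases $\varphi(y_j)$ moves by at most $(\mu(y_j)/U_j)^{p-1}$.

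Put $T_0=0$, and suppose that $U_j$ and $T_{j-1}$ are chosen, where $j\le m'$. The sum $\sum_k\|h_k-h_{k-1}\|_p^r$ is bounded in terms of $p$ alone. So there is $T_j$, independent of the parameters still to be chosen, with the following property. During some cycle with number in $(T_{j-1},T_j]$, the loads of all path cells and of the $j$-th damper vary by at most $\eps$. Let $\tau_j$ be the step that ends this cycle. Then choose $U_{j+1}$ so large that $|\varphi(y_i)|\le\eps$ for all $i>j$ during the first $T_j$ cycles.

Last, choose $N$ so large that Lemma \ref{lem:chain} holds with $\eta=\eps$, and that $T_{m'}\delta_0\le\eps$ in \eqref{eq:leak}. As a result,
\begin{equation}\label{eq:mono}
t_i=o(1)\text{ at step $\tau_j$ if }i>j,\quad
\text{and no $t_i$ falls by more than $o(1)$ up to step $\tau_{m'}$.}
\end{equation}

\emph{The stages.} At step $\tau_j$, the marginal condition at each inner node of a path holds up to $o(1)$. Thus $\pi-Q$ alternates along each path:
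\[
(\pi-Q)(C_i)=(-1)^{i-1}(\pi-Q)(C_1)+o(1).
\]
The condition at $y_j$ holds exactly. On the damper of $y_j$ we have $\pi-Q=o(1)$. On its ratchet and its two $A$-cells, $\pi-Q\ge-Q=-o(1)$. Consequently,
\[
-(\pi(X)-1)+(m-j)\big(\pi(Z)-\tfrac1m\big)\le o(1),
\]
that is, $\pi(X)\ge j/m+(m-j)\pi(Z)-o(1)$. If $j\le m$ or $\pi(Z)=0$, then \eqref{eq:XZ} and \eqref{eq:mono} give
\begin{equation}\label{eq:stage}
t_1+\dots+t_j\ge(j/m)^{p-1}-o(1)\qquad\text{from step $\tau_j$ to step $\tau_{m'}$.}
\end{equation}

We claim that at one of the steps $\tau_j$,
\begin{equation}\label{eq:reach}
\sum_it_i\ge\big(q(1-\tfrac1m)\big)^{p-1}-o(1).
\end{equation}
If $\pi_{\tau_j}(Z)=0$ for all $j>m$, this follows from \eqref{eq:stage} with $j=m'$. Otherwise, let $j>m$ be the first index with $\pi_{\tau_j}(Z)>0$, and consider step $\tau_j$. There $t_i\ge-o(1)$, and $\sum_it_i$ is bounded by \eqref{eq:XZ} and \eqref{eq:budget}. It is enough to argue along a sequence $\eps\to0$ on which $j$ is constant and all $t_i$ converge.

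The limits, still denoted by $t_i$, are nonnegative and vanish for $i>j$. Their partial sums $x_i$ satisfy $x_i\ge(i/m)^{p-1}$ for $i<j$. Hence $x_j\ge1$, and $i/m\le x^{q-1}+1/m$ for $x_{i-1}\le x\le x_i$ and $i\le j$. Since $\Phi(Z)>0$, \eqref{eq:XZ} yields
\[
0\ge\sum_i\Big(1-\frac im\Big)t_i\ge\int_0^{x_j}\Big(1-\frac1m-x^{q-1}\Big)dx=\Big(1-\frac1m\Big)x_j-\frac{x_j^q}q.
\]
This proves \eqref{eq:reach}.

\emph{No return.} In the $i$-th chain, $s_0=\Phi(O)-t_i$. By Lemma \ref{lem:chain} and \eqref{eq:small}, no $t_i$ ever falls more than $o(1)$ below its value at step $\tau_j$. So \eqref{eq:reach} holds at all later steps, and
\[
\|h_k\|_p\ge h_k(X)\ge q(1-\tfrac1m)-o(1),\qquad k\ge\tau_j.
\]
As $\|h_*\|_p\le\|g\|_p=1+o(1)$, a small $\eps$ completes the proof.
\end{proof}

\subsection{The $\mathcal L^2$-case}

For $p=2$ the sign constraint is the sole cause of the failure. If the positive part is dropped from \eqref{eq:foc}, the iteration becomes linear:
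\[
g-\Phi^k=(I-\E_i)(g-\Phi^{k-1}).
\]
By Halperin's theorem \cite{halperin}, $\Phi^k$ then converges under any baseline to the signed function of smallest norm with the prescribed marginals. In the example of Theorem \ref{th:main}(i)--(iii), this function is strictly positive and equals $h_*$. Thus the constraint does not bind at the optimum, and ignoring it gives the right answer. Enforcing it at each step gives $h_\infty$.

Dykstra's algorithm treats positivity as a separate constraint, with its own multiplier, and does converge to $h_*$ for $p=2$ \cite{bd}.

\section{Position Limits}\label{sec:limits}

The examples rely on multipliers that grow quickly, and limiting their growth repairs the iteration for every $p$. Given a nondecreasing sequence $L_k>0$, define the \emph{truncated iteration} as follows. Starting from $\Phi^0=0$, compute the new $\Phi_i$ at step $k$ as before, and then replace it by $\max(-L_k,\min(\Phi_i,L_k))$.

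\begin{theorem}\label{th:limits}
Suppose that $L_k\to\infty$ and $\sum_kL_k^{-r}=\infty$, where $r=\max(p,2)$; for instance, $L_k=k^{1/r}$. Then, for any $n$ and any baseline $P$, the truncated iteration satisfies $h_k\to h_*$ in $\mathcal L^p$.
\end{theorem}
\begin{proof}
The truncated value minimises the convex function \eqref{eq:cond} subject to $|\Phi_i^k|\le L_k$. Hence, if step $k$ fits coordinate $i$,
\begin{equation}\label{eq:vi}
\E\big[(h_k-g)(\Phi_i^k-\psi)\big]\le0\qquad\text{whenever }|\psi(\xi_i)|\le L_k.
\end{equation}
The choice $\psi=\Phi_i^{k-1}$ shows that \eqref{eq:descent} still holds. So the numbers $\Delta_k=\max_{0\le j<n}\|h_k-h_{k-j}\|_p$ satisfy $\sum_k\Delta_k^r<\infty$. As in the argument of Boyle and Dykstra \cite{bd}, this forces $\liminf_kL_k\Delta_k=0$.

Fix $\Psi\in\mathcal B$ and a large $k$. For each $i$, apply \eqref{eq:vi} with $\psi=\Psi_i$ at the most recent step that fitted $i$. Together with \eqref{eq:convex}, this gives
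\[
\D(\Phi^k)\le\D(\Psi)+2nL_k\Delta_k.
\]
Since $\D(\Phi^k)$ is nonincreasing, its limit is at most $\D(\Psi)$, and Lemma \ref{lem:dual} applies.
\end{proof}

We have not determined whether a faster growth of $L_k$ is always permissible.

\section{Probabilistic Implications}\label{sec:prob}

In the setting of \cite{gm,gmz}, $P$ is an investor's joint law for $n$ asset prices, and the marginals of $gP$ are implied by European options on the single assets. The elements of $\M$ are the nonnegative stochastic discount factors in $\mathcal L^p$ that price all these options. An additive function $\Phi$ is the payoff of an options portfolio, and $-\D(\Phi)$ is the premium from selling it, less a penalty on the $q$-th moment of the liability. Iterative fitting optimises the options on one underlying at a time.

With two underlyings this procedure always finds the minimal discount factor. With three it may drift into a doubling strategy, in which a fixed amount of money is spent on ever larger payoffs in ever rarer events. These payoffs lie in $\Phi_-$, so they are invisible in $h_k$, and all option prices are matched in the limit. Other prices are not protected. By Theorem \ref{th:main}, the digital claim on $\{h_\infty>h_*\}$ can be worth almost $1$ under the limit and almost $0$ under the minimal discount factor. By Theorem \ref{th:sharp}, the minimal $p$-th moment can be overstated permanently by any factor below $(p/(p-1))^p$, which equals $4$ for the second moment.

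Small calibration errors and stable iterates are therefore not a valid stopping rule. The quantity to monitor is the duality gap
\[
\E[(h_k-g)\Phi^k]=\D(\Phi^k)+\tfrac1p\|h_k\|_p^p\ \ge\ \tfrac1p\big(\|h_k\|_p^p-\|h_*\|_p^p\big),
\]
which is the pricing error of $h_k$ on the portfolio that the iteration itself has built. In both constructions it stays bounded away from zero.

\end{document}
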